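\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Self-Reinforcing Gossip: Decentralized Learning over Heterogeneous Networks beyond the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gossip training over heterogeneous networks is usually tuned by a central monitor, which measures the links and optimizes a spectral gap. We show that one local rule can replace the monitor and remove the spectral gap from the convergence rate. In our approach, Ballast, a worker credits a link with the disagreement that an exchange over it removed. It prefers links with large credits, and it uses its total credit as its weight when averaging. We work in a randomized gossip model with atomic two-way exchanges, where a call succeeds with probability equal to the current link speed. The speeds are unknown and may be set by an adaptive adversary. They enter the rate through one effective-resistance parameter $\tau$, of which the workers know an upper bound. On a static network, $\tau$ is the squared diameter when a link that takes time $t$ has length $\sqrt t$. For $L$-smooth nonconvex losses with initial gap $\Delta$ and stochastic gradients of variance $\sigma^2$ and norm at most $G$, a network of $M$ equally weighted workers with maximum degree $K$ reaches mean squared gradient norm $O(\sqrt{L\Delta\sigma^2/(MT)})+\tilde O(\tau(L\Delta+K^3G^2)/T)$ in $T$ rounds. On every static network, $\tau$ is at most $O(\log^2M)$ times the inverse gap of the best doubly stochastic policy, and it can be exponentially smaller. For the worst placement of the data, gossip with fixed, balanced weights needs $\Omega(\tau)$ rounds per iteration to keep the models synchronized, under any schedule. Tree-based methods can still be faster on a known static network.
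\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed training often runs on shared clusters or across data centers. In these settings some links are much slower than others, and the set of slow links changes as other jobs come and go. Gossip methods such as AD-PSGD~\cite{lian} suit such networks because each worker talks to one neighbor at a time and no global structure has to be maintained. Their speed, however, depends on which neighbors are called.

The established answer is to plan the calls. Boyd et al.~\cite{boyd} and MATCHA~\cite{matcha} optimize an eigenvalue of an expected mixing matrix. NetMax~\cite{netmax} brings this idea to dynamic heterogeneous networks. Its Network Monitor periodically collects the link times and computes new selection probabilities, and models that are pulled rarely receive larger weights.

Planning of this kind has two limitations. First, it needs measurements that stay valid until the next plan. Second, even the best plan is limited by the narrowest cut. If two halves of an $M$-worker network meet in a few links, then every doubly stochastic mixing matrix has spectral gap $O(1/M)$, although one message could carry everything that one half needs to know about the other. Spanning-tree methods~\cite{relay,tr} avoid the second limitation, but a single bad link on the tree can stall them.

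This paper studies the following question: \emph{can workers that see only the outcomes of their own calls learn both whom to call and how to weight the answer, so that neither slow links nor narrow cuts limit the training?} We answer it with Ballast, which has three features. (1)~Each worker keeps one number per link, called a deposit, which grows by the disagreement that calls over the link remove. (2)~The deposits serve as selection probabilities, so links that are both fast and informative are called often. (3)~The sum of a worker's deposits serves as its averaging weight. Workers near a bottleneck therefore become heavy, and one exchange between two heavy workers has the effect of many ordinary exchanges.

The analysis rests on one observation. A link whose endpoints keep disagreeing sees its deposit grow exponentially, whereas the total of all deposits is paid for by a bounded supply of disagreement. This controls the disagreement across \emph{every individual link}. A spectral argument controls only a sum over the links, and that is where the dependence on cuts comes from.

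Our contributions are as follows. All of them concern the gossip model of Section~\ref{sec:prelim}.
\begin{itemize}
\item We prove that, given a bound $\tau$ on the resistance time of an adversarially changing network, $O(\tau\log^2(MT))$ rounds per iteration synchronize arbitrary bounded updates. The total error within a period does not grow with the number of iterations.
\item We derive a convergence rate with linear speedup for smooth nonconvex losses with bounded stochastic gradients. It contains neither a spectral gap nor a conductance. On an explicit family of dynamic networks, it replaces the network factor $\Omega(M)$ of gap-based rates by a polylogarithm.
\item We prove that on every static network, for the worst placement of the data, no gossip design with fixed, balanced weights can synchronize in fewer than $\tau/600$ rounds per iteration. This holds even for a planner that sees all speeds and all models.
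\end{itemize}

Section~\ref{sec:prelim} gives the model and Section~\ref{sec:approach} the algorithm. Section~\ref{sec:analysis} states the guarantees, and Section~\ref{sec:compare} compares them with planned gossip. Section~\ref{sec:related} discusses related work and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

There are $M\ge2$ workers on a connected undirected graph. Worker $i$ has $K_i\le K$ neighbors, a loss $f_i$, and a data share $\pi_i\ge0$, where $\sum_i\pi_i=1$. Starting from a common point $x^0$, the workers minimize
\begin{equation}
f(x)=\sum_{i=1}^M\pi_if_i(x).
\end{equation}
Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{l|p{0.33\textwidth}}
\hline
Symbol & Meaning\\ \hline
$M$, $K$ & number of workers, maximum degree\\
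$T$, $T_s$ & rounds in total, rounds per period\\
$k$, $n$ & global step, training iteration\\
$s_e^k$ & speed of link $e$ at step $k$\\
$\tau$ & resistance time\\
$x_i$, $\pi_i$ & model and data share of worker $i$\\
$a_{i,j}$ & deposit of worker $i$ on its link to $j$\\
$m_i$, $W$ & mass $\sum_ja_{i,j}$ and total mass $\sum_im_i$\\
$\bar x$ & weighted mean $\sum_im_ix_i/W$\\
$\alpha$ & learning rate\\ \hline
\end{tabular}
\end{table}

\subsection{Definitions}

\noindent\textbf{Rounds and calls.}
Time is measured in rounds on a common clock. In one round, each worker can compute one stochastic gradient, and the network performs $M$ \emph{global steps}. Step $k$ proceeds as follows.
\begin{enumerate}
\item The environment sets a speed $s_e^k\in[0,1]$ for each link $e$. It may use the entire history, and the workers are not told the speeds.
\item A uniformly random worker $i$ calls a neighbor $j$ of its choice.
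\item The call completes with probability $s^k_{\{i,j\}}$. If it does, $i$ and $j$ exchange one model and one scalar, and update atomically.
\end{enumerate}
A worker that keeps calling over a link of speed $s_e$ thus needs $t_e=1/s_e$ rounds per exchange on average. Random activation and atomic updates are idealizations, which are also used in the analyses of~\cite{boyd,netmax}. As in~\cite{netmax}, only the caller spends time on a call. Unlike a pull in~\cite{netmax}, an exchange updates both ends.

\noindent\textbf{Resistance time.}
The $T$ rounds are divided into \emph{periods} of $T_s$ rounds, where $T_s$ divides $T$. The choice $T_s=T$ is allowed. The network has \emph{resistance time} at most $\tau\ge1$ if, for every period and all workers $u,v$, there is a probability distribution $w$ on the links such that
\begin{equation}\label{eq:tau}
(y_u-y_v)^2\le\tau\sum_{e=\{i,j\}}w_e\,s_e^k\,(y_i-y_j)^2
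\end{equation}
for every $y\in\mathbb R^M$ and every step $k$ of the period. In words, the effective resistance between $u$ and $v$ is at most $\tau$ when link $e$ has conductance $w_es_e^k$. By summing over coordinates, Eq.~\eqref{eq:tau} also holds for vectors.

The distribution $w$ may depend on the pair and the period, and it may be chosen in hindsight. The speeds may change at every step. Some consistency over time is unavoidable, since information can need $\Omega(M)$ rounds to cross a sequence of stars~\cite{kovalev}.

\noindent\textbf{Distance.}
On a static network, let $d(u,v)$ be the shortest-path distance when link $e$ has length $\sqrt{t_e}$, and let $d_{\max}$ be the largest such distance. Proposition~\ref{prop:tau} shows that we may take $\tau=d_{\max}^2$.

\section{Approach}\label{sec:approach}

\subsection{Overview}

Worker $i$ holds a deposit $a_{i,j}>0$ for each neighbor $j$. Its \emph{mass} is always $m_i=\sum_ja_{i,j}$. Averages are weighted by mass and gradient steps are divided by mass. A gradient step therefore moves the weighted mean $\bar x$ in the direction $-\sum_i\pi_ig_i$, whatever the masses are. A heavy worker gains no extra influence on the objective.

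\subsection{The Reinforced Gossip Algorithm}

Algorithm~\ref{alg:stage} describes one \emph{stage} of gossip. The quantity $\delta$ is exactly the amount by which the exchange lowers $\sum_im_i\nm{x_i-\bar x}^2$. A slow link seldom completes a call, and a link between similar models has a small $\delta$, so neither collects much deposit. No speed is ever estimated.

\begin{algorithm}[t]
\caption{\textsc{Stage}$(\theta,r)$}\label{alg:stage}
\begin{algorithmic}[1]
\small
\For{each of the $Mr$ global steps, with caller $i$}
\State Call neighbor $j$ with probability $p_{i,j}=\frac{a_{i,j}}{2m_i}+\frac1{2K_i}$
\If{the call completes}
\State $\delta\gets\frac{m_im_j}{m_i+m_j}\nm{x_i-x_j}^2$
\State $z\gets\frac{m_ix_i+m_jx_j}{m_i+m_j}$; \ $x_i\gets z$; \ $x_j\gets z$
\State $a_{i,j}\gets a_{i,j}+\delta/\theta$
\EndIf
\EndFor
\State Every worker replaces its model by the average of the values that it held at the start of these $Mr$ steps
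\end{algorithmic}
\end{algorithm}

\subsection{The Training Algorithm}

Algorithm~\ref{alg:train} alternates minibatch steps with $J$ stages. The threshold $\theta$ is halved from one stage to the next, so that the deposits respond to ever smaller disagreements. Every $K$-th iteration ends with a longer stage, which pulls outlying workers back. Given a bound $G$ on the gradients, the parameters are
\begin{align}
\Lambda&=\ln(MT), & b&=\lceil1800\,\tau\Lambda\rceil,\nonumber\\
J&=\lceil\log_2T\rceil, & B&=Jb,\label{eq:param}\\
R&=4K\alpha G, & \Theta_h&=2^{J-h}\cdot8KR^2.\nonumber
\end{align}
In particular, $B=O(\tau\log^2(MT))$. A block of $K$ iterations takes at most $3KB$ rounds. We assume $T_s\ge3KB$ and run
\[
N_s=K\lfloor T_s/(3KB)\rfloor\ge T_s/(6B)
\]
iterations in each period, for a total of $N=N_sT/T_s$.

\begin{algorithm}[t]
\caption{Ballast at worker $i$}\label{alg:train}
\begin{algorithmic}[1]
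\small
\State $x_i\gets x^0$
\For{each period}
\State $a_{i,j}\gets(\pi_i+1/M)/K_i$ for every neighbor $j$
\For{$c=1,\dots,N_s$}
\State $g_i\gets$ mean of $B$ stochastic gradients of $f_i$ at $x_i$
\State $x_i\gets x_i-\alpha\pi_ig_i/m_i$
\State Run \textsc{Stage}$(\Theta_h,b)$ for $h=1,\dots,J-1$
\State Run \textsc{Stage}$(\Theta_J,Kb)$ if $K\mid c$, else \textsc{Stage}$(\Theta_J,b)$
\EndFor
\State Wait until the period ends
\EndFor
\end{algorithmic}
\end{algorithm}

A worker stores its model, one accumulator of the same size, and $K_i$ scalars. Apart from its own neighbor list, it knows only the numbers $M$, $K$ and $\tau$ about the network.

\section{Convergence Analysis}\label{sec:analysis}

\noindent\textbf{Assumption 1.}
\begin{itemize}
\item \textbf{Network.} In every realization, the resistance time is at most $\tau$. Moreover, $T_s\ge3KB$.
\item \textbf{Smoothness.} Each $f_i$ has an $L$-Lipschitz gradient, and $f(x^0)-\inf f\le\Delta$.
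\item \textbf{Stochastic gradients.} Given the past, the stochastic gradients are independent and unbiased. They have variance at most $\sigma^2$ and norm at most $G$.
\end{itemize}

Let $x_i^n$, $\bar x^n$ and $W^n$ denote the values at the start of iteration $n=0,\dots,N-1$, and let $\bar x^N$ be the final mean. The first theorem says that Ballast imitates exact all-reduce, with an effective learning rate between $\alpha/3$ and $\alpha/2$. It does not require the vectors $g_i^n$ to be gradients.

\begin{theorem}[synchronization]\label{thm:sync}
Suppose that the network part of Assumption~1 holds, and let the $g_i^n$ be any adaptively chosen vectors of norm at most $G$. With probability at least $1-T^{-2}$, we have $2\le W^n\le3$ for all $n$, and the iterations of each period satisfy
\begin{gather}
\sum_n\sum_i\pi_i\nm{x_i^n-\bar x^n}^2\le32K^3\alpha^2G^2,\label{eq:sync1}\\
\sum_n\Big\lVert\bar x^{n+1}-\bar x^n+\frac{\alpha}{W^n}\sum_i\pi_ig_i^n\Big\rVert\le6K\alpha G.\label{eq:sync2}
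\end{gather}
\end{theorem}

The right-hand sides depend neither on $M$ nor on the number of iterations. They are the cost of learning the network once. The time per iteration, which is $O(B)$ on average, does not depend on the degree.

\begin{theorem}[training]\label{thm:train}
Suppose that Assumption~1 holds. Let $\bar\sigma^2=\sigma^2\sum_i\pi_i^2$ and $\alpha=\min\{1/L,\sqrt{\Delta B/(L\bar\sigma^2N)}\}$. Then
\begin{multline}\label{eq:rate}
\frac1N\sum_{n=0}^{N-1}\sum_i\pi_i\,\E\nm{\nabla f(x_i^n)}^2\\
=O\bigg(\sqrt{\frac{L\Delta\bar\sigma^2}{T}}+\Big(\frac{L\Delta}{T}+\frac{K^3G^2}{T_s}\Big)\tau\log^2(MT)\bigg),
\end{multline}
where the implied constant is absolute.
\end{theorem}

For equal data shares, $\bar\sigma^2=\sigma^2/M$, so the first term is that of centralized minibatch SGD. The proofs are in Appendices~\ref{app:lemmas}--\ref{app:train}.

\section{Performance Comparison}\label{sec:compare}

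The comparisons in this section are analytical. We report no experiments, and we have not optimized the constants in Eq.~\eqref{eq:param}.

\subsection{Resistance Time and Spectral Gap}

\begin{proposition}\label{prop:tau}
(a) Suppose that for each period and each pair of workers there are $q$ paths between them with the following properties. Each path has numbers $t_e$ on its links with $\sum_e\sqrt{t_e}\le d$, and at every step at least one of the paths has $s_e^k\ge1/t_e$ on all its links. Then we may take $\tau=qd^2$. In particular, $\tau=d_{\max}^2$ is valid on a static network.

(b) On a static network, let $c_e\ge0$ be mixing rates per round with $\sum_{e\ni i}c_et_e\le2$ for every worker $i$. If the Laplacian with weights $c_e$ has spectral gap $\lambda>0$, then
\[
d_{\max}^2\le32(\log_2M)^2/\lambda .
\]
\end{proposition}

Part (a) covers a network that passes through $q$ configurations in each period. It also covers an adversary that stops $q-1$ links at a time, when each pair has $q$ short link-disjoint paths.

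Part (b) applies to every doubly stochastic matrix of calling probabilities, with $c_e=(p_{i,j}+p_{j,i})s_e$. It also applies to the expected update of every feasible NetMax policy, which is symmetric and has mixing rates no larger than its pull rates. Up to logarithmic factors, an iteration of Ballast thus takes no longer than the relaxation time $1/\lambda$ of the best such policy.

\subsection{Optimality against Fixed Designs}

A \emph{fixed balanced design} uses the gradient step of Algorithm~\ref{alg:train} with constant positive masses that satisfy $m_i\ge\pi_i$ and $W\le3$. This is the range in which the masses of Ballast stay. A planner that sees all speeds and all models chooses every callee. It also chooses a fraction $\omega\in[0,1]$ for each call, and both ends move that fraction of the way to their weighted mean. It may end stages with time averaging, as in Algorithm~\ref{alg:stage}.

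\begin{theorem}[lower bound]\label{thm:lower}
Consider a static network and disjoint sets $A,A'$ of workers, each with total data share at least $1/4$. There are constant scalar gradients $|g_i|\le G$ with the following property. If a fixed balanced design runs $N\ge600$ iterations with at most $NB'$ rounds of calls, then
\begin{equation}\label{eq:lower}
\sum_{n=0}^{N-1}\sum_i\pi_i\,\E(x_i^n-\bar x^n)^2>N\alpha^2G^2
\end{equation}
in each of these cases:

(a) $B'\le d(A,A')^2/600$;

(b) all masses are equal and $B'\le M/(600\nu)$, where $\nu$ is the number of workers incident to a link that leaves $A$.
\end{theorem}

On any static network, place half of the data on each of two workers at distance $d_{\max}$. By case (a), every fixed balanced design needs more than $\tau/600$ rounds per iteration, with $\tau=d_{\max}^2$, to avoid an error that grows linearly in $N$. Ballast achieves the bounded error of Eq.~\eqref{eq:sync1} with $O(\tau\log^2(MT))$ rounds, without knowing the speeds.

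\subsection{An Exponential Separation}

Take a complete binary tree of depth $H\ge1$ and put two workers at each vertex, with equal data shares. For each tree edge, join its four workers in a clique. Then $K\le7$ and $H\le\log_2M$. At each step the adversary may stop any set of links that contains at most two links of each clique. The other links have speed $1$.

Every clique stays connected. Given $u$ and $v$, let $w$ be uniform on the links of a chain of at most $2H$ cliques that joins them. The chain has at most $12H$ links, and it always contains a working path of at most $6H$ links. By the Cauchy--Schwarz inequality, $\tau=72H^2$ is valid. Treating $L,\Delta,\sigma,G$ as constants and taking $T_s=T$, Theorem~\ref{thm:train} gives the rate
\[
O\big(1/\sqrt{MT}+\log^4(MT)/T\big).
\]
Linear speedup therefore begins after $\tilde O(M)$ rounds.

In contrast, the left subtree holds at least a third of the workers and has $\nu=4$. Every doubly stochastic mixing matrix on this graph has gap $O(1/M)$. The gap-based rate for time-varying networks~\cite{huang} then has a term of order $M/T$, and it guarantees linear speedup only after order $M^3$ rounds. By Theorem~\ref{thm:lower}(b), equal-weight gossip needs $\Omega(M)$ rounds per iteration to synchronize, even if no link ever stops. Finally, the adversary can permanently disconnect any fixed spanning tree by stopping one link.

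\section{Related Work}\label{sec:related}

\noindent\textbf{Planned Gossip.}
Selection probabilities are optimized through eigenvalues in~\cite{boyd,matcha,netmax}, and topologies are fitted to the data in~\cite{lebars}. Our starting point is the idea in NetMax~\cite{netmax} that probabilities and averaging weights should adapt to the network together. Ballast learns both from the same local statistic.

\noindent\textbf{Time-varying Networks.}
The general guarantees of~\cite{koloskova,huang,kovalev} are stated through the contraction factor or condition number of a given sequence of matrices. The rates in~\cite{huang,kovalev} are optimal, up to logarithms, for the worst network with a given value of that parameter. Slowly changing networks allow acceleration toward its square root~\cite{wave}. Theorem~\ref{thm:train} uses a different parameter, which can be exponentially smaller, and it also solves the problem of choosing the calls. We know of no earlier gap-free guarantee for peer selection under unknown adversarial speeds. On dynamic networks, we do not claim that $\tau$ is always smaller than the inverse gap.

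\noindent\textbf{Beyond the Spectral Gap.}
Spanning trees give rates in terms of distances or bandwidths~\cite{relay,tr,tyurin}. The optimal methods of~\cite{tr} choose their trees from known delay bounds. On a known static network they depend on the weighted diameter $D$, whereas $d_{\max}^2$ lies between $D$ and $D$ times the largest hop count of a fastest path. They can therefore be faster than Ballast, and Theorem~\ref{thm:lower} does not apply to them.

For Markov chains, bottlenecks can be bypassed by changing the stationary weights. This idea appears in the pseudo-lifting of Jung, Shah and Shin~\cite{jss}. Closest to our work, Olesker-Taylor and Zanetti~\cite{oz} construct nearly uniform chains whose relaxation time is of the order of the squared diameter. Both constructions are planned for a known static graph. Allocating a budget of conductance to minimize effective resistance is studied in~\cite{gbs}.

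\noindent\textbf{Adaptive Rules.}
Greedy gossip~\cite{greedy} and the local Gauss--Southwell rule~\cite{gs} call the neighbor that disagrees most, using information about all neighbors. Our selection rule and its logarithmic potential follow adversarial bandit algorithms~\cite{auer}. Reinforcing links by their use recalls ant systems~\cite{ant}, Physarum dynamics~\cite{physarum} and reweighted electrical flows~\cite{ckmst}. Dividing a step by an accumulated quantity recalls AdaGrad~\cite{adagrad}. The new ingredient is to use one set of deposits both as bandit weights and as averaging masses.

\section{Conclusion}\label{sec:conclusion}

We presented Ballast, a gossip method that learns its selection probabilities and its averaging weights from its own exchanges. Its guarantee holds under adversarial link speeds and depends on a resistance time in place of a spectral gap. The analysis assumes atomic exchanges, symmetric speeds, bounded gradients and a known bound on $\tau$. It remains open to handle stale exchanges, to remove the need for that bound, and to reduce the factor $K^3$ in the cost of learning.

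\appendix

We first prove two lemmas. The first shows that bounded mass forces small disagreement, and the second shows that small disagreement keeps the mass bounded. We then prove the three theorems and Proposition~\ref{prop:tau}.

\subsection{Two Lemmas}\label{app:lemmas}

Write $\epsilon=\alpha G$, so that $R=4K\epsilon$. An \emph{operation} is a gradient step of all workers, a global step inside a stage, the time averaging that ends a stage, or the reset of the deposits. A \emph{state} consists of the models and deposits between two operations. Its \emph{diameter} is $\max_{u,v}\nm{x_u-x_v}$. A state is \emph{regular} if $W\le3$ and its diameter is at most $R$.

Deposits only grow within a period. Hence we always have $m_i\ge\pi_i+1/M$, $W\ge2$ and $a_{i,j}\ge M^{-2}$. Define
\begin{align}
V&=\sum_im_i\nm{x_i-\bar x}^2=\min_y\sum_im_i\nm{x_i-y}^2\nonumber\\
&=\frac1W\sum_{u<v}m_um_v\nm{x_u-x_v}^2.\label{eq:V}
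\end{align}
A superscript $k$ refers to the state just before global step $k$, and $\theta_k$ is the threshold used in that step. Sums over $k$ include only steps inside stages.

\begin{lemma}\label{lem:link}
There is an event $\mathcal A$ of probability at least $1-T^{-2}$ on which the following holds. If the current state and all earlier states are regular, then for all workers $u,v$,
\begin{equation}\label{eq:pair}
\sum_k\frac{\nm{x_u^k-x_v^k}^2}{\theta_k}\le56M\tau\Lambda,
\end{equation}
where the sum is over the steps made so far in the current period.
\end{lemma}

\begin{proof}
For an ordered pair of neighbors $(i,j)$ with link $e=\{i,j\}$, put
\[
r_{i,j}^k=\frac{m_j^k}{m_i^k+m_j^k}\nm{x_i^k-x_j^k}^2 .
\]
A completed call from $i$ to $j$ has $\delta=m_i^kr_{i,j}^k$. Whatever the masses are,
\begin{equation}\label{eq:split}
r_{i,j}^k+r_{j,i}^k=\nm{x_i^k-x_j^k}^2 .
\end{equation}

Fix $(i,j)$ and a period. If step $k$ is a completed call from $i$ to $j$, let
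\[
X_k=\min\{1,\;r_{i,j}^k/(2\theta_kp_{i,j}^k)\},
\]
and otherwise let $X_k=0$. Let $\bar X_k$ be the conditional expectation of $X_k$ given the past and the speeds of step $k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\bar X_k/2-X_k)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-3\Lambda}$ every prefix of the period satisfies
\begin{equation}\label{eq:ville}
\sum_k\bar X_k\le2\sum_kX_k+6\Lambda .
\end{equation}
Let $\mathcal A$ be the event that this holds for all ordered pairs of neighbors and all periods. It fails with probability at most $M^2T(MT)^{-3}\le T^{-2}$.

We next bound $\sum_kX_k$. We have $a_{i,j}/m_i\le2p_{i,j}$. A completed call from $i$ to $j$ therefore multiplies $a_{i,j}$ by
\[
1+\frac{m_i^kr_{i,j}^k}{\theta_ka_{i,j}^k}\ge1+X_k\ge e^{X_k/2}.
\]
The deposit starts at $M^{-2}$ or more and is currently at most $3$. So $\sum_kX_k\le2\ln(3M^2)\le4\Lambda$, and Eq.~\eqref{eq:ville} gives $\sum_k\bar X_k\le14\Lambda$.

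In a regular state, $r_{i,j}^k\le R^2$. Since $p_{i,j}^k\ge1/(2K)$ and $\theta_k\ge8KR^2$, the truncation in $X_k$ is inactive. Hence
\[
\bar X_k=\frac{p_{i,j}^ks_e^k}{M}\cdot\frac{r_{i,j}^k}{2\theta_kp_{i,j}^k}=\frac{s_e^kr_{i,j}^k}{2M\theta_k}.
\]
Adding the bounds for $(i,j)$ and $(j,i)$ and using Eq.~\eqref{eq:split}, we obtain for every link
\[
\sum_k\frac{s_e^k\nm{x_i^k-x_j^k}^2}{\theta_k}\le56M\Lambda .
\]
Average this over $e$ with the distribution $w$ for $u,v$ and the current period. Eq.~\eqref{eq:tau} then gives Eq.~\eqref{eq:pair}.
\end{proof}

For a stage $S$, let $\theta(S)$ be its threshold. Let $V^-(S)$ be the value of $V$ at its start, and let $V^+(S)$ be the value after its time averaging.

\begin{lemma}\label{lem:regular}
On $\mathcal A$, every state is regular, and the stages of each period satisfy
\begin{equation}\label{eq:stages}
\sum_SV^+(S)/\theta(S)\le1/8 .
\end{equation}
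\end{lemma}

\begin{proof}
The initial state is regular. Suppose that all states up to the current one are regular. We prove Eq.~\eqref{eq:stages} for the completed stages of the current period, and then show that the next state is regular.

\emph{Step 1: completed stages.}
Let $m^*$ be the current masses, and put
\[
V^*(x)=\tfrac12\sum_{u<v}m_u^*m_v^*\nm{x_u-x_v}^2 .
\]
By Eq.~\eqref{eq:V}, $V\le V^*$ in every state of the period so far. The coefficients of $V^*$ sum to at most $9/4$. Lemma~\ref{lem:link} therefore gives $\sum_kV^*(x^k)/\theta_k\le126M\tau\Lambda$. Since $V^*$ is convex, $V^+(S)$ is at most the average of $V^*(x^k)$ over the steps of $S$, and there are at least $Mb$ such steps. The left side of Eq.~\eqref{eq:stages} is thus at most $126\tau\Lambda/b\le1/8$.

\emph{Step 2: total mass.}
Only a completed call can increase $W$. Consider such a call made from a regular state. Its exchange preserves $\bar x$ and lowers $V$ by $\delta$. By the minimum in Eq.~\eqref{eq:V}, its deposit raises $V$ by at most
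\[
(\delta/\theta)\nm{z-\bar x}^2\le\delta R^2/\theta\le\delta/2 .
\]
Since $V\ge0$, the calls of a stage $S$ deposit at most $2V^-(S)/\theta(S)$ in total. This also holds for an unfinished stage, including its next call. There are three kinds of stage.

If $S$ is not the first stage of its iteration, let $S'$ be the preceding stage. Then $V^-(S)=V^+(S')$ and $\theta(S')=2\theta(S)$. So $S$ deposits at most $4V^+(S')/\theta(S')$.

If $S$ is the first stage of an iteration but not of the period, a gradient step lies between the preceding stage $S'$ and $S$. That step moves $x_i$ by at most $\epsilon\pi_i/m_i$, and $\sum_im_i(\epsilon\pi_i/m_i)^2\le\epsilon^2$. Hence $V^-(S)\le2V^+(S')+2\epsilon^2$. As $\theta(S)=\Theta_1\ge\theta(S')$, the stage deposits at most $4V^+(S')/\theta(S')+4\epsilon^2/\Theta_1$.

If $S$ is the first stage of the period, then $W=2$ at its start, and $V^-(S)\le R^2$ by Eq.~\eqref{eq:V}. So it deposits at most $2R^2/\Theta_1\le1/4$.

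We have $\Theta_1\ge(T/2)\cdot8KR^2\ge128N_s\epsilon^2$. By Step~1, the deposits of the period total at most
\[
4\cdot\tfrac18+\tfrac1{32}+\tfrac14<1 .
\]
Thus $W\le3$ in the next state.

\emph{Step 3: diameter.}
During a stage and after its time averaging, all models lie in the convex hull of the models at the start of that stage. A reset does not change the models. A gradient step increases the diameter by at most $2\epsilon$.

The last stage of every $K$-th iteration has $MKb$ steps and threshold $8KR^2$. By convexity and Lemma~\ref{lem:link}, after its time averaging every pair satisfies
\[
\nm{x_u-x_v}^2\le\frac{56M\tau\Lambda\cdot8KR^2}{MKb}\le\frac{R^2}4 .
\]
Because $K$ divides $N_s$, at most $K$ gradient steps separate the next state from the latest such stage or from the start of training. The diameter of the next state is therefore at most $R/2+2K\epsilon=R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sync}}

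We work on $\mathcal A$. Lemma~\ref{lem:regular} gives $2\le W\le3$ throughout.

Since $\pi_i\le m_i$, the term of iteration $n$ in Eq.~\eqref{eq:sync1} is at most the value of $V$ at its start. For the first iteration of a period, this value is at most $R^2$. For every other iteration, it equals $V^+(S)$ for a distinct stage $S$ with threshold $8KR^2$. By Eq.~\eqref{eq:stages}, the total is at most $R^2+KR^2\le32K^3\epsilon^2$.

A gradient step moves $\bar x$ by exactly $-(\alpha/W^n)\sum_i\pi_ig_i^n$. To prove Eq.~\eqref{eq:sync2}, it remains to bound the movement caused by stages and resets.

Consider a stage with initial mean $y$, final masses $m'$ and total deposit $\gamma$. Let $\gamma_k$ be the part of $\gamma$ deposited before step $k$. All models stay within distance $R$ of $y$ during the stage. The vector $\sum_im_i(x_i-y)$ starts at zero and is preserved by exchanges, so only deposits change it. Its norm before step $k$ is thus at most $\gamma_kR$. Hence
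\[
\Big\lVert\sum_im_i'(x_i^k-y)\Big\rVert\le\gamma_kR+(\gamma-\gamma_k)R=\gamma R .
\]
Average over $k$ and divide by $\sum_im_i'\ge2$. This shows that the stage moves $\bar x$ by at most $\gamma R/2$.

The deposits of a period total at most $1$, so its stages move $\bar x$ by at most $R/2$ in total. The following reset moves $\bar x$ within the convex hull of the models, and so by at most $R$. The sum is at most $3R/2=6K\epsilon$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

Define
\begin{align*}
\eta_n&=\alpha/W^n, & u_n&=\textstyle\sum_i\pi_i\nabla f_i(x_i^n),\\
\xi_n&=\textstyle\sum_i\pi_ig_i^n-u_n, & \Gamma_n^2&=\textstyle\sum_i\pi_i\nm{x_i^n-\bar x^n}^2 .
\end{align*}
Given the history before iteration $n$, the vector $\xi_n$ has mean zero and second moment at most $\bar\sigma^2/B$. Also $\nm{\xi_n}\le2G$, and $f$ is $G$-Lipschitz. By smoothness and Jensen's inequality, $\nm{u_n-\nabla f(\bar x^n)}^2\le L^2\Gamma_n^2$.

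Let $y_n=\bar x^n-\eta_n(u_n+\xi_n)$. Since $L\eta_n\le1/2$, smoothness gives
\begin{align*}
f(y_n)&\le f(\bar x^n)-\eta_n\langle\nabla f(\bar x^n),u_n+\xi_n\rangle\\
&\quad+\tfrac{\eta_n}2\nm{u_n}^2+L\eta_n^2\nm{\xi_n}^2\\
&\le f(\bar x^n)-\tfrac{\eta_n}2\nm{\nabla f(\bar x^n)}^2+\tfrac{\eta_n}2L^2\Gamma_n^2\\
&\quad-\eta_n\langle\nabla f(\bar x^n),\xi_n\rangle+L\eta_n^2\nm{\xi_n}^2 .
\end{align*}
Moreover, $f(\bar x^{n+1})\le f(y_n)+G\nm{\bar x^{n+1}-y_n}$.

Let $Z=\sum_n\eta_n\langle\nabla f(\bar x^n),\xi_n\rangle$. On $\mathcal A$ we have $\alpha/3\le\eta_n\le\alpha/2$. Sum over $n$, apply Theorem~\ref{thm:sync} to each of the $N/N_s$ periods, and use $\alpha L\le1$. On $\mathcal A$, this gives
\begin{multline*}
\frac\alpha6\sum_n\nm{\nabla f(\bar x^n)}^2\le\Delta+\frac N{N_s}(6K+8K^3)\alpha G^2\\
-Z+\frac{L\alpha^2}4\sum_n\nm{\xi_n}^2 .
\end{multline*}
The sum $Z$ has mean zero, and $|Z|\le N\alpha G^2$ always. Hence $|\E[Z\mathbf 1_{\mathcal A}]|\le N\alpha G^2/T^2$.

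The quantity $\sum_i\pi_i\nm{\nabla f(x_i^n)}^2$ is at most $2\nm{\nabla f(\bar x^n)}^2+2L^2\Gamma_n^2$. It is also at most $G^2$, which we use outside $\mathcal A$. Taking expectations and using Eq.~\eqref{eq:sync1} again, we bound the left side of Eq.~\eqref{eq:rate} by
\[
O\Big(\frac{\Delta}{\alpha N}+\frac{\alpha L\bar\sigma^2}{B}+\frac{K^3G^2}{N_s}\Big).
\]
Substituting $\alpha$ and using $N\ge T/(6B)$ and $N_s\ge T_s/(6B)$ proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}

By translation, assume $x^0=0$. Let $g_i=-G/(4\pi(A))$ on $A$, let $g_i=G/(4\pi(A'))$ on $A'$, and let $g_i=0$ elsewhere.

We choose numbers $\phi_i\in[0,1]$, equal to $1$ on $A$ and $0$ on $A'$, and a number $\kappa$, such that
\begin{equation}\label{eq:kappa}
\sum_im_i\max_js_{\{i,j\}}(\phi_i-\phi_j)^2\le\kappa W,
\end{equation}
where the maximum is over the neighbors of $i$. In case (a), take $\phi_i=\min\{1,d(i,A')/d(A,A')\}$ and $\kappa=d(A,A')^{-2}$. In case (b), take the indicator of $A$ and $\kappa=\nu/M$. In both cases $\kappa B'\le1/600$.

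We track $Y=\sum_im_i\phi_ix_i$ and $Q=\sum_im_ix_i^2$. Define $\Gamma_n$ as in Appendix~\ref{app:train}, and suppose that Eq.~\eqref{eq:lower} fails.

\emph{Gradient steps.}
Each gradient step raises $Y$ by $\epsilon/4$. Let $x_A$ and $x_{A'}$ be the $\pi$-weighted means of the models on the two sets. Then $\Gamma_n^2\ge(x_A-x_{A'})^2/8$. Since $m_i\ge\pi_i$, the step raises $Q$ by at most
\[
\tfrac\epsilon2(x_A-x_{A'})+\epsilon^2\le\Gamma_n^2+2\epsilon^2 .
\]
The expected total increase of $Q$ is thus at most $3N\epsilon^2$.

\emph{Calls.}
Consider a completed call from $i$ to $j$, and let $\mu=m_im_j/(m_i+m_j)\le m_i$. The call lowers $Q$ by
\[
\delta=\omega(2-\omega)\mu(x_i-x_j)^2\ge\omega^2\mu(x_i-x_j)^2 .
\]
It changes $Y$ by $\omega\mu(x_j-x_i)(\phi_i-\phi_j)$, whose absolute value is at most $\sqrt{\delta\,m_i(\phi_i-\phi_j)^2}$.

Time averaging multiplies the contribution of each call to $Y$ by some $\beta\in[0,1]$. By convexity, the stage then still lowers $Q$ by at least $\sum\beta\delta$. Since $\beta\le\sqrt\beta$, both statements about calls remain valid with $\beta\delta$ in place of $\delta$.

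There are at most $MNB'$ global steps, each with a uniform caller. By Eq.~\eqref{eq:kappa}, the expected sum of $m_i(\phi_i-\phi_j)^2$ over the completed calls is at most $3\kappa NB'$.

\emph{Conclusion.}
Both $\E\sum\delta$ and the expected final value of $Q$ are at most $3N\epsilon^2$. Also $Y\le\sqrt{3Q}$. The Cauchy--Schwarz inequality gives
\[
\frac{N\epsilon}4\le\sqrt{3N\epsilon^2\cdot3\kappa NB'}+\sqrt{9N\epsilon^2}\le\frac{6N\epsilon}{\sqrt{600}} .
\]
This is a contradiction, because $6/\sqrt{600}<1/4$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:tau}}

(a) For a path from $u$ to $v$ of length $\ell=\sum_e\sqrt{t_e}\le d$, put $w_e=\sqrt{t_e}/\ell$ on its links. By the Cauchy--Schwarz inequality,
\[
(y_u-y_v)^2\le\Big(\sum_e\frac{t_e}{w_e}\Big)\sum_{e=\{i,j\}}\frac{w_e}{t_e}(y_i-y_j)^2 ,
\]
and the first factor equals $\ell^2$. The average of these distributions over the $q$ paths satisfies Eq.~\eqref{eq:tau} with $\tau=qd^2$.

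(b) Fix a worker $u$. Let $U_r=\{i:d(u,i)\le r\}$ and $\rho=\sqrt{8/\lambda}$. Suppose that $|U_{r+\rho}|\le M/2$, and put
\[
\phi_i=\min\{1,\max\{0,(r+\rho-d(u,i))/\rho\}\}.
\]
This function equals $1$ on $U_r$ and vanishes on at least half of the workers. Hence $\sum_i(\phi_i-\bar\phi)^2\ge|U_r|/2$, where $\bar\phi$ is its mean.

Across a link $e$, the function changes by at most $\sqrt{t_e}/\rho$, and it changes only if $e$ meets $U_{r+\rho}$. Therefore
\[
\frac{\lambda|U_r|}2\le\sum_{e=\{i,j\}}c_e(\phi_i-\phi_j)^2\le\frac{2|U_{r+\rho}|}{\rho^2},
\]
which gives $|U_{r+\rho}|\ge2|U_r|$. It follows that every ball of radius $\rho\lfloor\log_2M\rfloor$ contains more than half of the workers. Any two such balls meet, so $d_{\max}\le2\rho\log_2M$. \hfill$\Box$

\end{document}
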